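# Optimizing Two-Phase Total Variation Models with Many Parameters under a Contrast Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-phase segmentation with known region models can be computed by convex optimization. When the models are unknown, global methods search the parameter space, at a cost exponential in its dimension. We show that the dimension can be removed from this search if the optimal regions have some contrast.

We consider discrete images with $n$ pixels and values in the unit ball of $\mathbf R^k$, and any convex regularizer with a co-area formula. Suppose that an optimal Chan-Vese segmentation explains a variance of at least $\beta$ per pixel. We prove:

(i) Alternating minimization with decreasing Gaussian noise and restarts finds an exact global minimizer, with high probability, after $n^{O(1/\beta)}$ convex problems, whatever $k$ is. For an error $\varepsilon\le\beta/2$ per pixel, $\varepsilon^{-O(1/\beta)}$ problems suffice. There is also a deterministic exact method with a larger exponent.

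(ii) If the regularizer is accessible only through evaluations and a convex solver, and $\beta\le1/4$, the worst-case number of calls is $\varepsilon^{-\Theta(\min\{k,1/\beta\})}$ as $\varepsilon\to0$. For total variation on general weighted graphs, the exponential time hypothesis excludes exact running time $n^{o(1/\beta)}$.

(iii) A ridge-penalized piecewise smooth model with arbitrarily many parameters is exactly solvable in randomized polynomial time, for a fixed penalty weight and a fixed lower bound on the pointwise contrast of the optimum.

## 1. Introduction

The model of Chan and Vese [9] is the two-phase, piecewise constant case of the Mumford-Shah functional [19]. Its vector-valued form [8] applies to color, spectral and texture features. For fixed region means it reduces to a convex problem [7], and for a fixed segmentation the best means are averages. Alternating between these two steps, however, need not lead to a global minimizer.

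Strandmark, Kahl and Overgaard [22] showed that one parameter comes for free: a single convex problem, thresholded at all levels, optimizes over that parameter and the segmentation together. For a gray-level image this leaves a search in one dimension. For $k$ channels it leaves $k$ dimensions. This paper shows that optimality in the one free parameter also restricts all the others.

Let $\Omega$ be a set of $n\ge2$ pixels. We write $\#S$ for the number of pixels in $S$, $|S|=\#S/n$, and $\int_S f=\frac1n\sum_{x\in S}f(x)$. The image $I:\Omega\to\mathbf R^k$ is scaled so that $\|I(x)\|\le1$ for every $x$. The energy is

$$E(S,\mu_0,\mu_1)=J(S)+\int_S\|I-\mu_1\|^2+\int_{\Omega\setminus S}\|I-\mu_0\|^2, \tag{1}$$

where the regularizer $J\ge0$ includes its weight. Let $\mu_1(S)$ and $\mu_0(S)$ be the means of $I$ on $S$ and on its complement, with the value $0$ for an empty region. Inserting them gives

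$$E(S)=J(S)+V-B(S),\qquad B(S)=|S|(1-|S|)\,\|\mu_1(S)-\mu_0(S)\|^2 . \tag{2}$$

Here $V\le1$ is the variance of the image, and $B(S)\le V$ is the part of it that $S$ explains. Our assumption, for a given $\beta\in(0,1]$, is:

$$\text{some global minimizer } S^* \text{ satisfies } B(S^*)\ge\beta . \tag{3}$$

By (2), any segmentation with energy at most $V-\beta$ certifies (3), however it was found. The assumption involves no noise model and allows the values in the two regions to overlap.

Our main result is that, for fixed $\beta$, assumption (3) makes exact minimization of (1) a polynomial-time problem **for an unrestricted number of channels** (Theorems 3.2 and 3.3). The exponent of the randomized method has order $1/\beta$, and Section 4 gives matching lower bounds.

The proof has two steps. Global optimality forces the solution of the associated convex problem to have few pixels near the threshold. As a result, Gaussian noise in the optimal parameters does little harm, however many parameters there are. A change of measure then shows that noise added to an inaccurate guess improves it with a probability independent of the dimension.

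**Related work.** The thresholding theorem is due to Chambolle [6] and was generalized in [22]. Global methods for (1) enumerate the means [11] or branch over them [16, 22]. Convex relaxations that include the means were proposed in [4], and thresholding is related to partial minimizers in [5]. None of these works gives a polynomial bound for an unrestricted number of channels.

For $J=0$, problem (1) is 2-means clustering, which is NP-hard when $k$ is unrestricted [1]. It can be solved exactly in time $n^{O(k)}$ [13], and approximately, in any dimension, in time exponential in a power of $1/\varepsilon$ [15]. Assumptions on the explained fraction of the variance have been used for approximation [2, 20], and perturbation stability has been used for exact optimization [3]. To our knowledge, exact solvability under (3) is new even for $J=0$. Note that (3) compares $B$ with the largest pixel norm, not with $V$.

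Several ingredients have precedents. Decreasing noise in the means was used for vector quantization in [24], and our initialization is the sampling argument of [13]. Margin conditions resembling Lemma 2.2 appear as hypotheses in quantization theory [17], whereas here the condition is a consequence of optimality. That refitting the means creates a small gap between clusters was observed for single-point moves in [23].

## 2. Parametric Binary Problems

As in [6, 22], the function $J:\mathbf R^\Omega\to\mathbf R$ is assumed to be

1. convex and nonnegative,
2. positively homogeneous, and
3. such that $J(v)=\int_{-\infty}^{\infty}J(1_{\{v>s\}})\,ds$.

We write $J(S)$ for $J(1_S)$. The main example is the total variation $\sum c_{xy}|v(x)-v(y)|$ on a graph with weights $c_{xy}\ge0$. The three conditions imply $J(\emptyset)=J(\Omega)=0$ and submodularity,

$$J(S\cup T)+J(S\cap T)\le J(S)+J(T).$$

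Conversely, every nonnegative submodular set function vanishing at $\emptyset$ and $\Omega$ extends to such a $J$ [18].

For a field $f:\Omega\to\mathbf R$, the binary problem is

$$\underset{S\subset\Omega}{\text{minimize}}\quad \Phi_f(S)=J(S)+\int_S f. \tag{P}$$

The associated convex problems are

$$\underset{w}{\text{minimize}}\quad J(w)+\int_\Omega F(x,w(x)), \tag{Q}$$

where $\partial_sF(x,\cdot)$ is continuous, strictly increasing and has a zero. The solution of (Q) is unique. We use two results from [6] and [22, Lemma 2.1 and Theorem 2.2]:

- If $f>f'$ everywhere, each solution of (P) for $f$ is contained in each solution for $f'$.
- If $w$ solves (Q), then $\{w>s\}$ solves (P) for the field $\partial_sF(\cdot,s)$, for every $s$.

For $F(x,s)=\frac12(s+f(x))^2$ we call $w$ the *ROF solution* for $f$, after [21]. Then $\{w>s\}$ solves (P) for $f+s$. Applying the first result to these sets gives

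$$\|w-w'\|_\infty\le\|f-f'\|_\infty \tag{4}$$

for the ROF solutions of two fields.

We measure the cost of a method by the number of problems (Q) that it solves. For graph total variation, ROF problems are solvable in polynomial time. The remaining work in our methods is polynomial per problem, and consists of real linear algebra and random sampling.

The following lemma is a form of Fujishige's minimum-norm theorem [12].

**Lemma 2.1.** *Let $w$ be the ROF solution for $f$. Then $\Phi_f(T)\ge-\int_Tw$ for all $T$, with equality for the level sets $\{w>s\}$ and $\{w\ge s\}$. If $S$ solves (P), then $\{w>0\}\subset S\subset\{w\ge0\}$ and*

$$\Phi_f(T)-\Phi_f(S)\ge\int_{T\triangle S}|w|, \tag{5}$$

*again with equality for level sets.*

*Proof.* The function $\zeta=-(w+f)$ is a subgradient of $J$ at $w$. By homogeneity, $J(v)\ge\int_\Omega\zeta v$ for all $v$, with equality at $w$. Taking $v=\pm1$ gives $\int_\Omega\zeta=0$. The co-area formula now yields

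$$\int_{-\infty}^\infty\Big(J(\{w>s\})-\int_{\{w>s\}}\zeta\Big)ds=0 .$$

The integrand is a nonnegative, right-continuous step function, so it vanishes. Every set $\{w\ge s\}$ has the form $\{w>s'\}$. This proves the first claim.

It follows that $\min\Phi_f=-\int_\Omega w_+$. A solution $S$ therefore has $\int_Sw\ge\int_\Omega w_+$, which gives the inclusions. Finally, $\int_Sw-\int_Tw=\int_{T\triangle S}|w|$. □

In particular, $w$ determines the value of $J$ on each of its level sets.

Consider now an energy with a parameter $u$,

$$E(S,u)=J(S)+\int_S\langle t(u),\varphi(x)\rangle+c(u),\qquad t(u),\varphi(x)\in\mathbf R^K,\quad\|\varphi(x)\|\le1 . \tag{6}$$

Assume that a minimizing parameter $u(S)$ is available for every $S$. Put $E(S)=E(S,u(S))$ and $t(S)=t(u(S))$. Fix a global minimizer $S^*$, with energy $E^*$, and let $u^*=u(S^*)$ and $t^*=t(S^*)$. Define

$$X(T)=E(T,u^*)-E^*,\qquad D(T)=E(T,u^*)-E(T).$$

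Thus $D(T)\ge0$ is the gain from refitting the parameters to $T$. Global optimality gives

$$X(T)\ge D(T)\qquad\text{and}\qquad X(T)\ge E(T)-E^*\ge0. \tag{7}$$

We need two conditions, with positive constants $a,b,e_0$:

**(A)** $X(T)\ge a\,|T\triangle S^*|^2$ whenever $T\subset S^*$ or $T\supset S^*$.

**(B)** $X(T)\ge b\,\|t(T)-t^*\|^2$ whenever $X(T)\le e_0$.

In the applications, both follow from elementary lower bounds on $D$.

Let $w$ be the ROF solution for $f^*=\langle t^*,\varphi\rangle$. Since $X(T)=\Phi_{f^*}(T)-\Phi_{f^*}(S^*)\ge0$, Lemma 2.1 applies with $S=S^*$.

**Lemma 2.2.** *Assume (A). Then $|\{|w|\le s\}|\le 2s/a$ for all $s\ge0$. Moreover, $X(T)\ge a/n^2$ for every $T\ne S^*$.*

*Proof.* The level set $T=\{w\ge-s\}$ contains $S^*$. By (A) and equality in (5),

$$a|T\setminus S^*|^2\le X(T)=\int_{T\setminus S^*}|w|\le s\,|T\setminus S^*|.$$

Hence $|\{w\ge-s\}\setminus S^*|\le s/a$. In the same way, $|S^*\setminus\{w>s\}|\le s/a$. These two sets cover $\{|w|\le s\}$, which proves the first claim.

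For $s=|w(x)|$, one of the two sets contains $x$. Thus $|w(x)|\ge a/n$ for every $x$, and (5) gives the second claim. □

The next lemma is where the dimension disappears.

**Lemma 2.3.** *Assume (A). Let $t\in\mathbf R^K$ and $\sigma>0$, and let $g$ be a standard Gaussian vector in $\mathbf R^K$. With probability at least*

$$\tfrac12\exp\Big(-\frac{\|t-t^*\|^2}{2\sigma^2}\Big),$$

*every solution $T$ of (P) for the field $\langle t+\sigma g,\varphi\rangle$ satisfies $X(T)\le8\sigma^2/a$.*

*Proof.* Let $y\in\mathbf R^K$, and let $T$ solve (P) for $\langle t^*+\sigma y,\varphi\rangle$. Comparison with $S^*$ gives

$$X(T)\le\int_{T\triangle S^*}\sigma|\langle y,\varphi\rangle| .$$

Subtracting (5) from twice this inequality, we obtain

$$X(T)\le Y(y):=\int_\Omega\big(2\sigma|\langle y,\varphi\rangle|-|w|\big)_+ .$$

For any number $r\ge0$, Lemma 2.2 gives

$$\int_\Omega(r-|w|)_+=\int_0^r|\{|w|<s\}|\,ds\le r^2/a .$$

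At each pixel, $\langle g,\varphi(x)\rangle$ is distributed as $\|\varphi(x)\|\gamma$, where $\gamma$ is a scalar standard Gaussian. By linearity of expectation,

$$\mathbb E\,Y(g)\le\mathbb E\int_\Omega(2\sigma|\gamma|-|w|)_+\le4\sigma^2/a .$$

By Markov's inequality, the set $\mathcal Y=\{y:Y(y)\le8\sigma^2/a\}$ has Gaussian measure at least $\frac12$. It is symmetric about the origin. With $v=(t-t^*)/\sigma$, the classical formula for a shifted Gaussian gives

$$\mathbb P(g+v\in\mathcal Y)=e^{-\|v\|^2/2}\,\mathbb E\big[1_{\mathcal Y}(g)\cosh\langle v,g\rangle\big]\ge\tfrac12e^{-\|v\|^2/2}.$$

Since $t+\sigma g=t^*+\sigma(g+v)$, the lemma follows. □

### 2.1. Numerical Method

Given $t_0$ and $\sigma_0$, repeat the following for $j=1,\dots,L$:

1. Set $\sigma_j^2=2^{-j}\sigma_0^2$ and draw an independent standard Gaussian vector $g_j$.
2. Let $T_j$ solve (P) for the field $\langle t_{j-1}+\sigma_jg_j,\varphi\rangle$.
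3. Refit the parameters: $t_j=t(T_j)$.

The perturbed vector in step 2 need not have the form $t(u)$.

**Theorem 2.4.** *Assume (A) and (B), and let $\sigma_0^2=ae_0/8$. With probability at least*

$$2^{-L}\exp\Big(-\frac{\|t_0-t^*\|^2}{\sigma_0^2}-\frac{8(L-1)}{ab}\Big), \tag{8}$$

*we have $E(T_L)\le E^*+2^{-L}e_0$. If $2^{-L}e_0<a/n^2$, then $T_L=S^*$ with at least the same probability.*

*Proof.* Put $e_j=2^{-j}e_0=8\sigma_j^2/a$, and call step $j$ successful if $X(T_j)\le e_j$. By Lemma 2.3, step 1 succeeds with probability at least $\frac12\exp(-\|t_0-t^*\|^2/\sigma_0^2)$.

If step $j-1$ succeeded, (B) gives

$$\frac{\|t_{j-1}-t^*\|^2}{2\sigma_j^2}\le\frac{2e_j/b}{ae_j/4}=\frac8{ab}.$$

Conditionally on the past, step $j$ then succeeds with probability at least $\frac12e^{-8/(ab)}$. So all steps succeed with probability at least (8). The conclusions follow from (7) and Lemma 2.2. □

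*Remark 2.5.* The noise has length about $\sigma_j\sqrt K$, which can far exceed the current error. Steps 2 and 3 remove nearly all of it, because each pixel sees only one component of the noise and few pixels are near the threshold.

## 3. Two-Phase Mumford-Shah Functional

We use the change of variables of [22] in vector form:

$$d=\mu_1-\mu_0,\qquad\nu=\|\mu_1\|^2-\|\mu_0\|^2 .$$

The field in (1) is $\nu-2\langle d,I\rangle$. Hence (1) has the form (6) with

$$\varphi=(1,-I)/\sqrt2,\qquad t=\sqrt2\,(\nu,2d).$$

Write $\mu_i^*=\mu_i(S^*)$, $d^*=\mu_1^*-\mu_0^*$, $\delta=\|d^*\|$, $p=|S^*|$ and $q=1-p$. Then $B(S^*)=pq\delta^2$.

For means in the unit ball, put $r=\|\mu_0-\mu_0^*\|+\|\mu_1-\mu_1^*\|$. Then $|\nu-\nu^*|\le2r$ and $\|d-d^*\|\le r$, so

$$\|t-t^*\|\le4r. \tag{9}$$

We also use the identity

$$E(T,\mu_0,\mu_1)-E(T)=|T|\,\|\mu_1(T)-\mu_1\|^2+(1-|T|)\,\|\mu_0(T)-\mu_0\|^2 . \tag{10}$$

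### 3.1. Optimization with Fixed Difference

The first bound is elementary and does not need (3). It quantifies the flatness in $d$ that was observed in [22].

**Proposition 3.1.** *For every $d$, some level set of the ROF solution for $-2\langle d,I\rangle$ has energy at most $E^*+\frac14\|d-d^*\|^2$. Consequently, $(1+2/\sqrt\varepsilon)^k$ convex problems suffice for an error of at most $\varepsilon$.*

*Proof.* The means $\mu_1=\mu_1^*+q(d-d^*)$ and $\mu_0=\mu_0^*-p(d-d^*)$ have difference $d$. By (10),

$$E(S^*,\mu_0,\mu_1)=E^*+pq\|d-d^*\|^2 .$$

The level set at the corresponding $\nu$ minimizes $E(\cdot,\mu_0,\mu_1)$, which proves the first claim. For the second, let $d$ run through a $2\sqrt\varepsilon$-net of the ball of radius 2. □

### 3.2. Global Optimization

Let $\ell=\lceil1/\beta\rceil$. Draw $2\ell$ pixels independently and uniformly. Take the average of the first $\ell$ values as $\mu_1$ and the average of the others as $\mu_0$, and let $t_0$ be the corresponding vector. A *run* consists of this initialization followed by $L$ steps of the method in Section 2.1, with $\sigma_0^2=\beta^2/32$.

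**Theorem 3.2.** *Assume (3). There is an absolute constant $C$ such that the following hold for all $n$, $k$ and $J$.*

*(a) For $L=\lceil2\log_2n\rceil$, a run returns $S^*$ with probability at least $(\beta/n)^{C/\beta}$.*

*(b) For $0<\varepsilon\le\beta/2$ and $L=\lceil\log_2(1/\varepsilon)\rceil$, a run returns a set of energy at most $E^*+\varepsilon$ with probability at least $\varepsilon^{C/\beta}$.*

*With probability $0.99$, an exact minimizer can thus be found with $n^{O(1/\beta)}$ convex problems, and an $\varepsilon$-minimizer with $\varepsilon^{-O(1/\beta)}$.*

*Proof.* For a set $T$, put $p_T=|T|$, $q_T=1-p_T$ and $\Delta_i=\mu_i(T)-\mu_i^*$. By (7) and (10),

$$X(T)\ge p_T\|\Delta_1\|^2+q_T\|\Delta_0\|^2 . \tag{11}$$

Both $p_T\mu_1(T)+q_T\mu_0(T)$ and $p\mu_1^*+q\mu_0^*$ equal the mean of the image. Hence $p_T\Delta_1+q_T\Delta_0=(p-p_T)d^*$. Convexity of the squared norm gives

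$$X(T)\ge\delta^2(p_T-p)^2 . \tag{12}$$

So (A) holds with $a=\delta^2$.

Let $e_0=\beta^2/(4\delta^2)$, so that $\sigma_0^2=ae_0/8$. If $X(T)\le e_0$, then (12) and (3) give $|p_T-p|\le\beta/(2\delta^2)\le pq/2$. The function $s(1-s)$ is 1-Lipschitz on $[0,1]$, so $p_Tq_T\ge pq/2$. By (11), the Cauchy-Schwarz inequality and (9),

$$X(T)\ge p_Tq_T\big(\|\Delta_0\|+\|\Delta_1\|\big)^2\ge\frac{pq}{32}\|t(T)-t^*\|^2 .$$

So (B) holds with $b=pq/32$, and $ab\ge\beta/32$.

Next consider the initialization. Since $\delta\le2$, we have $pq\ge\beta/4$. With probability $(pq)^\ell\ge(\beta/4)^\ell$, the first $\ell$ pixels lie in $S^*$ and the others outside it. Conditionally on this event, each average has mean squared error at most $1/\ell\le\beta$, so the quantity $r$ in (9) has $\mathbb E\,r^2\le4\beta$. With conditional probability at least $\frac12$, therefore, $\|t_0-t^*\|^2\le128\beta$.

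It follows that the conclusions of Theorem 2.4 hold with probability at least

$$2^{-L-1}(\beta/4)^\ell\exp\big(-(4096+256L)/\beta\big).$$

Since $\delta^2\ge4\beta$, we have $e_0/a\le1/64$ and $e_0\le1/16$. This proves (a) and (b).

For the last statement, repeat the run and keep the best set. In the exact case with $n<1/\beta$, enumerate all $2^n\le n^{1/\beta}$ sets instead. □

### 3.3. Deterministic Search

Lemma 2.2 also gives a search that cannot fail.

**Theorem 3.3.** *Under (3), a global minimizer can be found deterministically with $n^{O(\beta^{-2}\log(2/\beta))}$ convex problems, for all $k$ and $J$.*

*Proof.* We may again assume $n\ge1/\beta$. Put $M(S)=\int_S\varphi$. A node of the search is a pair $(\hat M,\rho)$. Call it *valid* if $\|\hat M-M(S^*)\|\le\rho$. The root $(0,1)$ is valid. We describe how a node is processed, and show that a valid node either produces $S^*$ or has a valid child of radius $\rho/2$.

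Write $\hat M=(\hat p,-\hat m)/\sqrt2$. Let $\hat\mu_1$ minimize $\|\hat p\mu-\hat m\|$ over the unit ball. Define $\hat\mu_0$ in the same way from $1-\hat p$ and $\int_\Omega I-\hat m$. Compute the ROF solution $\hat w$ for the field of these means. Let $U$ consist of the $\min\{n,\lfloor64n\rho/\beta\rfloor\}$ pixels with the smallest values of $|\hat w|$.

Suppose that the node is valid. For $\|\mu\|\le1$, the vectors $\hat p\mu-\hat m$ and $p(\mu-\mu_1^*)$ differ by at most $2\rho$. Using this at $\hat\mu_1$ and at $\mu_1^*$ gives $p\|\hat\mu_1-\mu_1^*\|\le4\rho$. Likewise $q\|\hat\mu_0-\mu_0^*\|\le4\rho$. By (9) and (4),

$$\|\hat w-w\|_\infty\le\eta:=16\rho/(pq).$$

Lemma 2.2 now gives

$$|\{|\hat w|\le\eta\}|\le|\{|w|\le2\eta\}|\le4\eta/\delta^2\le64\rho/\beta .$$

Hence $U$ contains $\{|\hat w|\le\eta\}$, and $S^*$ agrees with $\{\hat w>0\}$ outside $U$. If $U$ is empty, the node outputs $\{\hat w>0\}$, which then equals $S^*$.

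Otherwise it remains to approximate $M(S^*\cap U)$, whose norm is at most $|U|$. Let $R=\lceil(256/\beta)^2\rceil$. Let $W$ be the span of the $R$ leading eigenvectors of $\int_U\varphi\varphi^T$, or the whole space if its dimension is smaller. This matrix has trace at most $|U|$. For a unit vector $v\perp W$, therefore,

$$\langle v,M(S^*\cap U)\rangle^2\le|U|\int_U\langle v,\varphi\rangle^2\le\frac{|U|^2}R\le\frac{\rho^2}{16}.$$

A cubic grid of spacing $\rho/(2\sqrt R)$ with $(2/\beta)^{O(R)}$ points covers the ball of radius $64\rho/\beta$ in $W$ to within $\rho/4$. For each grid point $y$, create the child

$$\big(M(\{\hat w>0\}\setminus U)+y,\ \rho/2\big).$$

One of these children is valid.

The set $U$ is empty once $\rho<\beta/(64n)$, so the depth is $O(\log n)$. The output of least energy is a global minimizer. □

## 4. Lower Bounds

Both lower bounds use the same image. Let $y_0,\dots,y_k\in\mathbf R^k$ be unit vectors forming a regular simplex, so that $\sum y_i=0$ and $\langle y_i,y_j\rangle=-1/k$ for $i\ne j$. Let $\|z\|^2=1/(2k)$. The image consists of

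- two blocks $A_1$ and $A_0$ of $Z$ pixels each, with values $z$ and $-z$, and
- $k+1$ rows of $N$ pixels each, where row $i$ has the value $y_i$.

The image has mean zero. Let $\omega=(k+1)N/n$ be the fraction of pixels in the rows.

For $h\in\{0,\dots,N\}^{k+1}$, let $S_h$ consist of $A_1$ and the first $h_i$ pixels of each row $i$. With $\xi_i=(h_i-N/2)/n$ we have $\sum|\xi_i|\le\omega/2$ and

$$B(S_h)=G(\omega,\xi):=\frac{\|(1-\omega)z+2\sum\xi_iy_i\|^2}{1-4(\sum\xi_i)^2}.$$

At the origin, $G=1/(2k)$ and $\partial_{\xi_i}\partial_{\xi_j}G=8\langle y_i,y_j\rangle+8\|z\|^2=-4/k$ for $i\ne j$. For $0\le\omega\le\frac12$ and $\sum|\xi_i|\le\frac14$, all partial derivatives of $G$ of order at most three are bounded by an absolute constant. So if $Z\ge C_0k^2N$, with $C_0$ a sufficiently large absolute integer, then

$$G\ge\frac3{8k},\qquad\partial_{\xi_i}\partial_{\xi_j}G\le-\frac3k\quad(i\ne j) \tag{13}$$

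whenever $\sum|\xi_i|\le\omega/2$. Put $\Delta=1/(kn^2)$.

If $h$ and $h'$ are incomparable, then $(h-h')_+$ and $(h'-h)_+$ are nonzero and have disjoint supports. Integrating (13) over the rectangle that they span gives

$$B(S_h)+B(S_{h'})\ge B(S_h\cup S_{h'})+B(S_h\cap S_{h'})+3\Delta . \tag{14}$$

### 4.1. Number of Convex Problems

A *black-box method* knows the image but learns about $J$ only through calls. A call either solves (Q) for a data term of the method's choice, or evaluates $J$ at a function of its choice. The method may be adaptive and randomized. All methods in Section 3 are of this type.

**Theorem 4.1.** *For every $k\ge1$ there is $c_k>0$ with the following property. For all sufficiently small $\varepsilon$, a black-box method that finds an $\varepsilon$-minimizer of (1) with probability at least $\frac12$ needs $c_k\varepsilon^{-k/2}$ calls in the worst case. This remains true if (3) is promised with $\beta=1/(4k)$.*

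*Proof.* Take $Z=C_0k^2N$. The family $\mathcal L$ consisting of $\emptyset$, $\Omega$ and all $S_h$ is closed under unions and intersections. Define $\psi_\circ$ on $\mathcal L$ by

$$\psi_\circ(\emptyset)=\psi_\circ(\Omega)=0,\qquad\psi_\circ(S_h)=B(S_h)-\frac1{4k}.$$

Let $\mathcal H=\{h:\sum h_i=N\}$. Its elements are pairwise incomparable, and $\#\mathcal H=\binom{N+k}k\ge(N/k)^k$. For $h\in\mathcal H$, obtain $\psi_h$ from $\psi_\circ$ by subtracting $\Delta$ at the single set $S_h$. By (13) and (14), these functions take values in $[0,1]$ and are submodular on $\mathcal L$.

Extend each of them to all sets by

$$J(S)=\min\{\psi(R)+2\,\#(R\setminus S):R\in\mathcal L,\ R\supset S\},$$

and call the results $J_\circ$ and $J_h$. The minimum is attained at $\bar S$, the smallest member of $\mathcal L$ that contains $S$. Using $\bar S\cup\bar T$ and $\bar S\cap\bar T$ as competitors for $S\cup T$ and $S\cap T$, we find

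$$J(S)+J(T)-J(S\cup T)-J(S\cap T)\ge\psi(\bar S)+\psi(\bar T)-\psi(\bar S\cup\bar T)-\psi(\bar S\cap\bar T). \tag{15}$$

Thus $J_\circ$ and all $J_h$ are admissible regularizers. Moreover, $J_h(S)=J_\circ(S)-\Delta$ if $\bar S=S_h$, and $J_h(S)=J_\circ(S)$ otherwise.

With the regularizer $J_h$, the set $S_h$ has energy $V-\frac1{4k}-\Delta$. Every other $S_{h'}$ has energy $V-\frac1{4k}$, and all remaining sets have energy at least $V$. So (3) holds, and for $\varepsilon<\Delta$ the method must output $S_h$.

We claim that, for any call, at most one $J_h$ gives a different answer from $J_\circ$. For an evaluation at $v$, the sets $\overline{\{v>s\}}$ form a chain. It contains at most one $S_h$ with $h\in\mathcal H$, and the claim follows from the co-area formula.

For a problem (Q), let $w_h$ and $w_\circ$ be the solutions. Suppose that no set $S=\{w_h>s\}$ has $\bar S=S_h$. Then $J_h(w_h)=J_\circ(w_h)$. Since $J_h\le J_\circ$ everywhere, $w_h$ also solves the problem for $J_\circ$, and so $w_h=w_\circ$.

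If two distinct indices $h,h'$ both changed the answer, there would thus be sets $S=\{w_h>s\}$ and $T=\{w_{h'}>s'\}$ with $\bar S=S_h$ and $\bar T=S_{h'}$. Say $s\le s'$. Compare $S$ with $S\cup T$, and $T$ with $S\cap T$, in their respective binary problems. Adding the two inequalities gives

$$J_\circ(S)+J_\circ(T)-2\Delta\le J_\circ(S\cup T)+J_\circ(S\cap T)+\int_{T\setminus S}\big(\partial_sF(\cdot,s)-\partial_sF(\cdot,s')\big).$$

The integral is nonpositive. This contradicts (14) and (15), and the claim is proved.

Fix the random choices of a method making at most $m$ calls, and run it with $J_\circ$. For all but $m$ indices $h$, the run with $J_h$ is identical. The method is therefore correct for at most $m+1$ indices. Averaging over the random choices gives $m+1\ge\frac12(N/k)^k$. Since $n=O(k^2N)$, we can take $N$ of order $k^{-5/2}\varepsilon^{-1/2}$ while keeping $\Delta>\varepsilon$. □

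**Corollary 4.2.** *Fix $k$ and $\beta\le\frac14$. Let $m(\varepsilon)$ be the least number of calls with which a black-box method finds an $\varepsilon$-minimizer with probability at least $\frac12$ on all instances satisfying (3). Then, as $\varepsilon\to0$,*

$$\tfrac12\min\Big\{k,\Big\lfloor\frac1{4\beta}\Big\rfloor\Big\}-o(1)\le\frac{\log m(\varepsilon)}{\log(1/\varepsilon)}\le\min\Big\{\frac k2,\frac C\beta\Big\}+o(1).$$

*Proof.* For the lower bound, apply Theorem 4.1 to $\min\{k,\lfloor1/(4\beta)\rfloor\}$ of the channels. The upper bounds are Proposition 3.1 and Theorem 3.2. □

*Remark 4.3.* Without (3), the number of calls is $\Theta(\varepsilon^{-k/2})$ for each fixed $k$. In this model, the saving of one dimension in [22] is therefore the best possible without further assumptions.

### 4.2. Running Time

Under the exponential time hypothesis (ETH), no algorithm decides whether an $N$-vertex graph has a $k$-clique in time $c(k)N^{o(k)}$, for any computable $c$ [10].

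**Theorem 4.4.** *Under ETH, no algorithm minimizes (1) exactly under the promise (3) in time $c(\beta)\,n^{o(1/\beta)}$, for any computable $c$. This holds even if $k=1/(4\beta)$ and $J$ is the total variation on a given weighted graph, which need not be a grid.*

*Proof.* We look for a $(k+1)$-clique in a graph on $\{0,\dots,N\}$. Let $\chi(u,v)$ be $0$ if $uv$ is an edge and $1$ otherwise. Use the image above with $Z=C_1(kN)^4$, where $C_1$ is a large absolute integer.

Let $G_2$ be the second-order Taylor polynomial of $G(\omega,\cdot)$ at $\xi=0$. Then $|G-G_2|=O(\omega^3)\le\Delta/10$ for all $h$. Put

$$R(h)=G_2(\xi(h))+\Delta\sum_{i<j}\chi(h_i,h_j).$$

This is a sum of functions of at most two coordinates. It can therefore be written as a quadratic polynomial in the variables $\theta_{iu}=1_{\{h_i\ge u\}}$, one for each row pixel, with products only between different rows. The coefficient of a product is a mixed second difference of $R$. By (13) it is at most $-3\Delta+2\Delta<0$. The linear coefficients are $O(1/n)$ and the quadratic ones are $O(1/n^2)$, so their absolute values sum to $O(\omega)$.

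Now let the variables take arbitrary binary values, corresponding to the sets $A_1\subset S\subset\Omega\setminus A_0$. On these sets, both the polynomial and $B$ vary by $O(\omega)$. Add the terms $H\theta_{i,u+1}(1-\theta_{iu})$, where $H=O(\omega)$ exceeds the sum of the two variations by at least $\Delta$. The new polynomial minus $B$ is then minimized only at sets of the form $S_h$.

All products still have nonpositive coefficients, so the polynomial is a cut function up to a constant [14]. Explicitly, substitute $-2\theta\theta'=|\theta-\theta'|-\theta-\theta'$. Represent each positive linear term by an edge to $A_0$, and each negative one by an edge to $A_1$. The total weight of these edges is $O(kN\omega)\le1/(16k)$.

Finally, connect each block internally by a path with edge weights 2. There are now three kinds of sets:

- A set that splits a block has energy at least $V+1$.
- A set with both blocks on the same side has $B\le2\omega\le1/(8k)$, and so has energy at least $V-1/(8k)$.
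- A set that separates the blocks has energy at most $V-5/(16k)$, by (13).

Up to complementation, every minimizer is therefore some $S_h$. For these sets,

$$\Big|E(S_h)-\text{const}-\Delta\sum_{i<j}\chi(h_i,h_j)\Big|\le\Delta/10 .$$

So a minimizer exhibits a clique if one exists, and (3) holds with $\beta=1/(4k)$. Rounding the data towards zero, with precision $n^{-10}$, preserves these conclusions. Since $n=O((kN)^4)$, the supposed algorithm would contradict ETH. □

The same reduction excludes randomized algorithms under the randomized form of ETH.

## 5. Piecewise Smooth Models

Theorem 2.4 also applies when each phase is described by a function. Let $I$ be scalar with $|I|\le1$. Let $\psi:\Omega\to\mathbf R^\ell$ be a given map with $\|\psi(x)\|\le1$, and let $0<\alpha\le1$. Consider

$$J(S)+\int_S\big(I-\langle u_1,\psi\rangle\big)^2+\int_{\Omega\setminus S}\big(I-\langle u_0,\psi\rangle\big)^2+\alpha\big(\|u_0\|^2+\|u_1\|^2\big). \tag{16}$$

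For example, on a square grid $\psi$ may list the Fourier modes, with weights proportional to $(1+|j|^2)^{-1}$ at frequency $j$. The weights are square summable, so the normalization is independent of the resolution. The penalty is then a squared $H^2$ norm over the whole domain, and each phase has $n$ parameters.

**Theorem 5.1.** *Let $0<\delta\le1$ be given. Assume that some global minimizer of (16) satisfies $|\langle u_1^*-u_0^*,\psi(x)\rangle|\ge\delta$ at every pixel. Then an exact global minimizer can be found with probability $0.99$ using*

$$\big(n/(\alpha\delta)\big)^{O(\alpha^{-3}\delta^{-4})}$$

*convex problems, independently of $\ell$.*

*Proof.* The energy has the form (6) with

$$\varphi=(\psi\psi^T,-I\psi)/\sqrt2,\qquad t=\sqrt2\,\big(u_1u_1^T-u_0u_0^T,\ 2(u_1-u_0)\big),$$

where matrices carry the Frobenius norm. Refitting is a ridge regression. Comparison with $u=0$ shows that every fitted pair has $\|u_0\|^2+\|u_1\|^2\le1/\alpha$.

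For a pair in this ball, put $r=\|u_0-u_0^*\|+\|u_1-u_1^*\|$. Then

$$\|t-t^*\|^2\le2(4r^2/\alpha+4r^2)\le16r^2/\alpha . \tag{17}$$

For the pair fitted to $T$, strong convexity gives $D(T)\ge\alpha r^2/2$. So (B) holds with $b=\alpha^2/32$ and any $e_0$.

For (A), put $v=u_1^*-u_0^*$, so that $\|v\|^2\le2/\alpha$. Move both phases in the direction $v$:

$$E(T,u_0^*+sv,u_1^*+sv)=E(T,u^*)+2s\Lambda(T)+s^2\Gamma .$$

Here $\Gamma=\int_\Omega\langle v,\psi\rangle^2+2\alpha\|v\|^2\le6/\alpha$. Optimality gives $\Lambda(S^*)=0$, and hence

$$\Lambda(T)=\int_\Omega(1_T-1_{S^*})\langle v,\psi\rangle^2 .$$

If $T$ and $S^*$ are nested, then $|\Lambda(T)|\ge\delta^2|T\triangle S^*|$. Minimizing over $s$ gives $D(T)\ge\Lambda(T)^2/\Gamma$. So (A) holds with $a=\alpha\delta^4/6$.

Take $t_0=0$ and $e_0=1$. By (17) with $u=0$, we have $\|t^*\|^2\le1/b$. The probability (8) is therefore at least

$$\Big(\tfrac12e^{-1536/(\alpha^3\delta^4)}\Big)^L .$$

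Choose $L=\lfloor\log_2(n^2/a)\rfloor+1$, repeat the method, and keep the best result. □

## 6. Conclusion

Once the optimal regions have a fixed contrast, the number of parameters no longer governs the search for a global minimizer of the models considered here. The main contributions are:

1. Under (3), the vector-valued Chan-Vese model is solved exactly, with high probability, by $n^{O(1/\beta)}$ convex problems for any number of channels.
2. The order of this exponent is optimal, unconditionally for black-box methods and under randomized ETH for total variation on weighted graphs.

The same argument covers the piecewise smooth model (16) under a pointwise contrast assumption.

These are worst-case bounds with large constants, and we have run no experiments. The lower bounds use specially constructed regularizers. Whether a smaller exponent is possible for the unweighted pixel grid remains open.
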